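\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bG}{\overline G}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{center}
{\Large\textbf{On the Canonical Complexity and Time-Uniform Accuracy of the Multilevel Entropic Optimal Transport Filter}}
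\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the multilevel entropic optimal transport filter (ML-EOTF) of Zhao and Jasra for a diffusion observed at discrete times. For Euler--Maruyama levels, their main theorem states that a mean squared error (MSE) of $\delta^2$ at a fixed time costs $\cO(\delta^{-2}|\log\delta|^2)$, provided the Schr\"odinger potentials are learned accurately enough. We prove that $\cO(\delta^{-2})$ suffices, in every dimension and under a weaker condition on the learning error. For smooth elliptic coefficients and regularization $\eps_l$, the level variance is of order $h_l^2+\eps_l$ instead of $h_l+\eps_l$, and the exponent $2$ is sharp. For a dissipative signal on $\R^d$ the constants do not depend on the number of observations, which settles a question left open by Zhao and Jasra. We also give a variant that attains $\cO(\delta^{-2})$ at a fixed time with no hypothesis on learning or on propagation of chaos. As in the original work, cost is counted in particle-steps.
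\end{abstract}

\section{Introduction}

A partially observed diffusion is usually filtered by discretizing time and running a particle filter. With the Euler--Maruyama scheme, an MSE of $\delta^2$ then costs $\cO(\delta^{-3})$. Multilevel Monte Carlo \cite{giles} does better if the filters at consecutive step sizes can be coupled tightly. For multiplicative noise, the multilevel particle filter \cite{mlpf} costs $\cO(\delta^{-5/2})$. The order $\delta^{-2}|\log\delta|^2$ is obtained in dimension one, in terms of asymptotic variance, in \cite{ballesio}, and for antithetic Milstein levels in \cite{amlpf}. Time-uniform bounds on the asymptotic variance of coupled particle filters appear in \cite{jasrayu}.

Zhao and Jasra \cite{zj} couple the two filters only at the terminal time, through an entropic optimal transport (EOT) plan learned as in \cite{korotin}. Their main result \cite[Theorem~4.17]{zj} is the multilevel complexity theorem with the strong rate $\beta$ of the scheme. For Euler--Maruyama it gives $\cO(\delta^{-2}|\log\delta|^2)$, with constants that may grow geometrically in time. It assumes propagation of chaos, and learning errors $e_l$ with $e_l\lesssim h_l^4$ and $\sum_le_l^{1/2}\lesssim\delta$.

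The closest other work is by Beh, Del Moral and Jasra. In \cite{bdjstatic} they obtain the variance rate $2$ and the cost $\cO(\delta^{-2})$ for exact EOT couplings of static posteriors on a cube, whose density ratios are uniformly $1+\cO(h_l)$. In \cite{bdjmanifold} they obtain the rate $2$ for noiseless filtering with additive noise, under conditions on the fits. The order $\delta^{-2}$ at a fixed time is also available without any discretization, by using the exact sampler of \cite{blanchet} for bounded coefficients inside a bootstrap filter. These results do not cover the transport coupling of Euler filters with multiplicative noise.

Our starting point is that an EOT plan depends only on its marginals, so the strong rate need not limit it. We make three contributions.

First, we show that the filter inherits the quadratic Wasserstein rate of the transition kernel, and does so \emph{uniformly in time} on $\R^d$ for a dissipative signal (Theorem~\ref{thm:filter}). No contraction of the flow and no smallness of the likelihood are needed. This also replaces a step of \cite{zj} that fails as stated (Remark~\ref{rem:counter}).

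Second, our main result, Theorem~\ref{thm:main}, gives the ML-EOTF the cost $\cO(\delta^{-2})$ for Euler--Maruyama. At a fixed time, the only addition to the hypotheses of \cite{zj} is that the initial law has all moments. The learning error tolerated at the finest level rises from $\delta^4$ to $\delta$.

Third, Theorem~\ref{thm:main} is still conditional on the quality of the fits, as is the theorem it improves. We therefore construct a variant for which $\cO(\delta^{-2})$ follows from assumptions on the model alone (Theorem~\ref{thm:uncond}).

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:method} describes the two algorithms. Section~\ref{sec:theory} contains the results, with the longer proofs in Appendix~\ref{app}.

\section{Problem setup and preliminaries}\label{sec:setup}

\subsection{Partially observed diffusion}

The signal solves $\dd X_t=a(X_t)\dd t+b(X_t)\dd W_t$ in $\R^d$, where $X_0\sim\mu_0$ and $W$ has dimension $d_w$. Put $\Sigma=bb^\top$, let $P_t$ be the semigroup, and let $M=M^\infty=P_1$. The kernel $M^l$ approximates $M$ with step $h_l=2^{-l}h_0$, where $1/h_0$ is a power of two. The observation at time $p$ has likelihood $G_p$. The filters are
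\[
 \eta_0^l=\mu_0,\qquad \eta_p^l=\Psi_p(\eta_{p-1}^lM^l),\qquad
 \Psi_p(\mu)(\dd x)=\frac{G_p(x)\mu(\dd x)}{\mu(G_p)}.
\]
We also write $\Gamma_n^lf(x)=\E_x[f(X_n^l)\prod_{p=1}^nG_p(X_p^l)]$, where $X^l$ is the chain with kernel $M^l$. The superscript is dropped when $l=\infty$. The target is $\eta_n(\varphi)$.

\subsection{Entropic optimal transport}

For laws $\mu,\nu$ with finite second moments, the EOT plan $\pi^\eps_{\mu,\nu}$ is the coupling that minimizes
\[
 \tfrac12\int|x-y|^2\,\dd\pi+\eps\KL(\pi\Vert\mu\otimes\nu).
\]
Its conditional kernel has the form $K_v^\eps(x,\dd y)\propto e^{x\cdot y/\eps}v(\dd y)$. In \cite{zj} the potential $v$ is fitted to two particle clouds by minimizing the semi-dual objective over a parametric family. Minimizing over all $v$ carried by the target cloud gives the exact EOT plan between the clouds.

\subsection{Notation and standing conventions}

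Let $\jb x=1+|x|$, let $B_R$ be the centred ball of radius $R$, and let $\W_q$ be the Wasserstein distance. The Poincar\'e constant $\CP(\mu)$ is the least $C$ with $\Var_\mu f\le C\mu(|\nabla f|^2)$ for $f\in C_b^1$. Reweighting $\mu$ by a function with values in $[1,A]$ multiplies $\CP(\mu)$ by at most $A$ (Holley--Stroock, see \cite{bgl}). Constants $C,c>0$, and those in $\lesssim$, never depend on $l$, $\delta$ or the sample sizes.

We use the following form of \cite[Theorem~8.3.1]{ags}. Let $(\nu_t)_{t\in[0,1]}$ be a weakly continuous curve of laws such that $t\mapsto\nu_t(f)$ is absolutely continuous for $f\in C_c^\infty$. Then
\begin{equation}\label{eq:speed}
 \big|\tfrac{\dd}{\dd t}\nu_t(f)\big|\le\varsigma_t\,\nu_t(|\nabla f|^2)^{1/2}\ \text{ for all such }f
 \quad\Longrightarrow\quad \W_2(\nu_0,\nu_1)\le\int_0^1\varsigma_t\,\dd t.
\end{equation}
Taking $\nu_t=(1-t)\mu+t\nu\ge(1-t)\mu$ gives Peyre's inequality \cite{peyre}:
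\begin{equation}\label{eq:peyre}
 \W_2^2(\mu,\nu)\le4\sup_{f\in C_c^\infty}\frac{|\nu(f)-\mu(f)|^2}{\mu(|\nabla f|^2)}
 \le4\CP(\mu)\,\chi^2(\nu\Vert\mu).
\end{equation}

\section{Method}\label{sec:method}

Both algorithms use $\eps_l=\eps_0(h_l/h_0)^\kappa$ and return $\widehat\eta_n(\varphi)=\sum_{l=0}^L\widehat I_l$, with independent levels.

\subsection{The ML-EOTF}\label{sec:alg1}

The EOT filter (EOTF) of \cite{zj} propagates a cloud, fits a potential between the cloud and its $G_p$-weighted version, and moves each particle with the fitted kernel. At level $l\ge1$ the ML-EOTF does the following.
\begin{enumerate}
\item Run coupled training EOTFs at levels $l-1$ and $l$. Fit a potential $\widehat v_l$ between their terminal clouds.
\item Run $N_l$ evaluation particles at level $l-1$, using the kernels fitted in training. Call their terminal values $x^i$.
\item Draw $y^i\sim K^{\eps_l}_{\widehat v_l}(x^i,\cdot)$ and set $\widehat I_l=N_l^{-1}\sum_i\{\varphi(y^i)-\varphi(x^i)\}$.
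\end{enumerate}
The term $\widehat I_0$ is the average of $\varphi$ over $N_0$ evaluation particles at level $0$. Given the training data, the pairs $(x^i,y^i)$ are independent with a common law $\widehat\pi_l$. Interacting evaluation particles are covered by Remark~\ref{rem:chaos}.

\subsection{A variant with rotated increments}\label{sec:alg2}

Suppose that $\Sigma$ is invertible and $b$ is differentiable. We couple the Euler schemes with steps $h=h_l$ and $2h$ as follows. Let $m$ be the largest power of two not exceeding $h^{-1/3}$, and cut time into blocks of length $\tau=2mh\asymp h^{2/3}$. In one block the fine scheme uses independent $\mathcal N(0,hI)$ increments $u_1,w_1,\dots,u_m,w_m$, in this order. Let $y$ be the coarse state at the start of the block, and let $\Lambda(u)$ be the derivative of $b$ at $y$ in the direction $b(y)u$. With $\bar u=m^{-1}\sum_ju_j$, set
\begin{equation}\label{eq:rot}
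 A_j=b(y)^\top\Sigma(y)^{-1}\Lambda(u_j-\bar u),\qquad
 \Omega_{jk}=\frac{A_k-A_j^\top}{m},\qquad w'=e^{\Omega}w.
\end{equation}
The coarse scheme uses the increments $u_j+w_j'$.

The block matrix $\Omega$ is skew-symmetric and does not depend on $w$. Hence, given $u$ and the past, $w'$ has the law of $w$, and both marginals are exact Euler schemes. Since $\Omega$ is a product of two factors of width $2d_w$, computing $w'$ takes $\cO(m)$ operations.

The idea of absorbing a second-order term into a conditionally Gaussian increment is due to Davie \cite{davie}, for Milstein-type schemes; see \cite{alnafisah} for its multilevel use. The block length $h^{2/3}$ occurs in the one-dimensional analysis of \cite{ajk14}.

At level $l\ge1$ the variant uses $N_l$ triples $(x^c,x^f,r)$, started independently from $(x,x,1)$ with $x\sim\mu_0$. The ratio weight $r$ follows an idea of \cite{jklz18}.
\begin{enumerate}
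\item For $p=1,\dots,n$, move each $(x^c,x^f)$ independently by \eqref{eq:rot} and multiply $r$ by $G_p(x^f)/G_p(x^c)$. Compute the exact EOT plan between the coarse cloud and its $G_p$-weighted version. Each triple independently draws an index from its row of the plan and becomes a copy of that triple.
\item Compute the exact EOT plan between $\widehat\mu=N_l^{-1}\sum_i\delta_{x_i^c}$ and $\widehat\nu=\sum_ir_i\delta_{x_i^f}/\sum_ir_i$.
\item For each $i$, make $1/h_l$ independent draws $y$ from row $i$. Let $\widehat I_l$ be the average of all the differences $\varphi(y)-\varphi(x_i^c)$.
\end{enumerate}
Thus the coarse coordinates form an EOTF with unrestricted potentials. Level $0$ is such an EOTF with kernel $M^0$.

\section{Theory}\label{sec:theory}

The observations are fixed throughout. We bound in turn the distance between the filters, the displacement added by the entropy, and the effect of learning. Section~\ref{sec:complexity} combines the three bounds.

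\subsection{Standing hypotheses}

\begin{description}
\item[(A1) Dynamics.] The coefficients $a,b$ are globally Lipschitz and $b$ is bounded.
\item[(A2) Likelihood and observable.] After rescaling, $1\le G_p\le\bG$ and $\Lip(G_p)\le\bG$ for all $p$. The function $\varphi$ is bounded and Lipschitz.
\item[(A3) Marginal error and cost.] For some $\omega,\gamma>0$,
\[
 \W_2^2\big(M^l(x,\cdot),M(x,\cdot)\big)\le C\jb x^4h_l^\omega,\qquad M^l(\jb\cdot^4)(x)\le C\jb x^4,
\]
and a level-$l$ sample costs $\cO(h_l^{-\gamma})$ per observation. As in \cite{zj}, this includes its share of the training.
\item[(A4) Initial law.] $\CP(\mu_0)<\infty$.
\end{description}
A strong rate $\beta$ gives (A3) with $\omega=\beta$, but $\omega$ can be larger. Condition (A4) holds for point masses and for log-concave laws, and it implies that all moments are finite. The following conditions are used only where named.
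\begin{description}
\item[(E)] $\Sigma(x)\ge cI$ for all $x$.
\item[(W)] $\W_1(M^l(x,\cdot),M(x,\cdot))\le C\jb x^sh_l$ for some $s\ge0$.
\item[(S)] The coefficients $a,b$ are smooth, with bounded derivatives of each order $\ge1$.
\item[(U)] For some $c_\star>0$ and $\vartheta\in[1/2,1)$, the function $V(x)=e^{c_\star|x|^2}$ satisfies $\mu_0(V^2)<\infty$ and $M^l(V^2)\le CV^{2\vartheta}$ for all $l\le\infty$.
\end{description}

For Euler--Maruyama, (A1), (E) and (W) are contained in the hypotheses of \cite{zj}. Indeed, their two-sided Gaussian bound for the one-step kernel $\mathcal N(x+a(x),\Sigma(x))$ bounds $\Sigma$ above and below. Their weak-error assumption of order one gives (W) by the uniform boundedness principle.

The drift inequality in (U) follows from their Gaussian bound when its centre satisfies $|\mathfrak m_l(x)|\le\mathtt L|x|+C$ with $\mathtt L<1$. It also holds for Euler--Maruyama when $x\cdot a(x)\le C-c|x|^2$ and $h_0,c_\star$ are small. In that case one step maps $V^2$ to at most $e^{Ch_l}V^{2(1-c'h_l)}$ for some $c'>0$, and Jensen's inequality allows this to be iterated. The case $l=\infty$ follows by Fatou's lemma.

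We record some standard facts. Under (A1), for $t\le1$,
\begin{equation}\label{eq:semigroup}
 \W_2(\mu P_t,\nu P_t)\le C\W_2(\mu,\nu),\quad
 |\nabla P_tf|^2\le CP_t|\nabla f|^2,\quad
 \CP(\mu M)\le C\{1+\CP(\mu)\}.
\end{equation}
The first two come from synchronous coupling. The third follows from the second and the identity $Mf^2-(Mf)^2=\int_0^1P_t|b^\top\nabla P_{1-t}f|^2\dd t$, after mollifying the coefficients.

If (E) also holds, then by \cite{elworthy} and \cite[Theorem~1.1]{delarue} the kernel $M$ and its density $p_1$ satisfy
\begin{equation}\label{eq:elliptic}
 |\nabla Mf|^2\le CM(f^2),\qquad
 C^{-1}e^{-C|y-\mathfrak m(x)|^2}\le p_1(x,y)\le Ce^{-|y-\mathfrak m(x)|^2/C}.
\end{equation}
Here $\mathfrak m$ is the time-one flow of $\dot x=a(x)$, so $|\mathfrak m(x)|\le C\jb x$.

Finally, under (A1)--(A3), let $f$ be bounded and Lipschitz. The maps $g\mapsto M(G_pg)$ preserve this class. Replacing $M^l$ by $M$ one time step after another therefore gives
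\begin{equation}\label{eq:gamma}
 |\Gamma_n^lf-\Gamma_nf|(x)\le
 \begin{cases}
 C_{n,f}\jb x^2h_l^{\omega/2}&\text{in general},\\
 C_{n,f}\jb x^sh_l&\text{for Euler--Maruyama under (W)}.
 \end{cases}
\end{equation}

\subsection{Filter discrepancy}

We first identify $\omega$ for the scheme of interest, whose strong rate is only $\beta=1$.

\begin{proposition}\label{prop:euler}
Let $M^l$ be the Euler--Maruyama kernel and assume (A1) and (E).
\begin{enumerate}
\item[(i)] Under (W), condition (A3) holds with $\gamma=1$ and some $\omega>1$.
\item[(ii)] Under (S), condition (A3) holds with $\gamma=1$ and $\omega=2$. In particular (W) holds.
\end{enumerate}
\end{proposition}

Part (ii) is close to known estimates. It holds up to a logarithm for bounded coefficients by \cite{ajk15}, and regular initial densities are treated in \cite{lww}. We need point initial data, unbounded drift and explicit dependence on $x$, so both parts are proved in Appendix~\ref{app}.

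The next auxiliary lemma handles the Bayes step. Poincar\'e constants are used to compare posteriors in $\W_2$ in \cite{dolera}.

\begin{lemma}\label{lem:bayes}
Under (A2),
$\W_2(\Psi_p\mu,\Psi_p\nu)\le\{\bG^{1/2}+4\bG^3\CP(\mu)^{1/2}\}\W_2(\mu,\nu)$.
\end{lemma}

\begin{proof}
Let $(X,Y)$ be an optimal coupling and put $w=\W_2(\mu,\nu)$. Reweight its law by $G_p(Y)/\nu(G_p)\le\bG$. The second marginal becomes $\Psi_p\nu$. The first, $\widetilde\mu$, has $\mu$-density $\E[G_p(Y)\mid X]/\nu(G_p)$, and $\W_2^2(\widetilde\mu,\Psi_p\nu)\le\bG w^2$.

This density is within $2\bG^2w$ of $G_p/\mu(G_p)$ in $L^2(\mu)$. As $G_p/\mu(G_p)\ge1/\bG$, we get $\chi^2(\widetilde\mu\Vert\Psi_p\mu)\le4\bG^5w^2$. Now apply \eqref{eq:peyre} with $\CP(\Psi_p\mu)\le\bG\CP(\mu)$.
\end{proof}

\begin{theorem}\label{thm:filter}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] Under (A4), $\W_2^2(\eta_n^l,\eta_n)\le C_n\,\mu_0(\jb\cdot^4)\,h_l^\omega$, where $C_n$ depends on $\mu_0$ only through $\CP(\mu_0)$.
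\item[(ii)] Under (A4), (E) and (U),
\[
 \sup_{n\ge0}\W_2^2(\eta_n^l,\eta_n)\le Ch_l^\omega.
\]
\item[(iii)] For Euler--Maruyama under (E) and (W), and any $\mu_0$ with all moments finite, $\W_2^2(\eta_n^l,\eta_n)\le C_nh_l(1+l)^{-4}$.
\end{enumerate}
The constants depend on the observations only through $\bG$.
\end{theorem}

\begin{proof}[Proof of (i)]
By \eqref{eq:semigroup} and induction, $\CP(\eta_{p-1}M)\le C_p$. Lemma~\ref{lem:bayes} and \eqref{eq:semigroup} then give
\[
 \W_2(\eta_p^l,\eta_p)\le C_p\big\{\W_2(\eta_{p-1}^lM^l,\eta_{p-1}^lM)+\W_2(\eta_{p-1}^l,\eta_{p-1})\big\}.
\]
By (A3) and the convexity of $\W_2^2$, the square of the first distance on the right is at most $C\eta_{p-1}^l(\jb\cdot^4)h_l^\omega\le C_p\mu_0(\jb\cdot^4)h_l^\omega$. Iterating proves (i).
\end{proof}

Parts (ii) and (iii) are proved in Appendix~\ref{app}. The difficulty in (ii) is that filter stability controls a weighted total variation norm, and in general an error $h$ in that norm gives only $\W_2^2\lesssim h$. We recover $h^2$ from a Harnack inequality over a fixed number of final steps.

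\begin{remark}[Condition (A4) cannot be dropped]\label{rem:counter}
Lemma~4.1 of \cite{zj} asserts Lemma~\ref{lem:bayes} without a Poincar\'e constant. Its proof reweights a coupling by $G_p(x)G_p(y)$, which does not give the stated marginals. The resulting bound $\W_2^2(\eta_n^l,\eta_n^{l-1})\lesssim h_l^\beta$ can fail, as the following example shows.

Take $d=n=1$, $a(x)=-x$, $b=1$ and $G_1=2+\sin$, so that $\beta=2$. Then $M^l(x,\cdot)=\mathcal N(r_lx,s_l^2)$ with $r_l=(1-h_l)^{1/h_l}$ and $s_l^2=(1-r_l^2)/(2-h_l)$. Let $\mu_0$ have masses $c_j\propto2^{-j^2}$ at $x_j=2\pi e2^j$. The component of $\eta_1^l$ issued from $x_j$ has mass
\[
 c_j\big\{2+e^{-s_l^2/2}\sin((r_l-e^{-1})x_j)\big\}\big/\{2+\cO(h_l)\}.
\]
For $2^j\asymp l$ large, this changes by at least $c\,c_jh_l$ between levels $l-1$ and $l$. Up to a mass $e^{-cl^2}$, that component lies at distance at least $1$ from the others. Hence $\W_2^2(\eta_1^l,\eta_1^{l-1})\ge h_l^{1+o(1)}$. This also shows that the power of $h_l$ in (iii) is the best possible.
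\end{remark}

\subsection{Exact-potential EOT coupling}

The displacement bound in \cite{zj} rests on \cite{malamut} and needs densities with bounded entropy. The bounds derived from \cite{eckstein} and \cite[Lemma~3.5]{bdjstatic} lose a factor $\log(1/\eps)$. Both drawbacks disappear if we allow a constant in front of $\W_2^2$.

\begin{lemma}\label{lem:eot}
For all $\mu,\nu$ with finite second moments and all $\eps>0$,
\[
 \int|x-y|^2\,\dd\pi_{\mu,\nu}^\eps\le4\W_2^2(\mu,\nu)+16d\eps.
\]
\end{lemma}

\begin{proof}
Let $(X,Y)\sim\pi^\eps_{\mu,\nu}$ and $D=\E|X-Y|^2$. The entropy term is the mutual information $I(X;Y)$, which is finite. Let $Z=X+\sqrt{2\eps}\,\xi$, with $\xi$ an independent standard Gaussian vector. Given $Z$, draw a conditionally independent copy $X'$ of $X$. Given $X'$, draw $Y'$ from a $\W_2$-optimal plan.

Then $(X,Y')$ couples $\mu$ and $\nu$, and $\E|X-X'|^2=2\E|X-\E[X\mid Z]|^2\le4d\eps$. So $\E|X-Y'|^2\le2\W_2^2(\mu,\nu)+8d\eps$. By data processing and the chain rule,
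\[
 I(X;Y')\le I(X;Z)\le I(X;Y)+I(X;Z\mid Y).
\]
The last term is at most $\E\KL(\mathcal N(X,2\eps I)\Vert\mathcal N(Y,2\eps I))=D/(4\eps)$. Optimality of $(X,Y)$ now yields $D/2\le\W_2^2(\mu,\nu)+4d\eps+D/4$.
\end{proof}

\subsection{Learned-potential extension}

Let $\pi_l$ be the EOT plan between $\eta_n^{l-1}$ and $\eta_n^l$ with parameter $\eps_l$. We measure the learning error by the squared Hellinger distance
\[
 e_l=\int\big(\sqrt{\dd\pi_l}-\sqrt{\dd\widehat\pi_l}\big)^2.
\]
For $l=0$, use $\eta_n^0$ and the law of an evaluation particle. This $e_l$ is no larger than the symmetrized Kullback--Leibler error of \cite{zj}. As there, statements about the algorithm of Section~\ref{sec:alg1} are conditional on the training data.

\begin{lemma}\label{lem:learn}
Assume (A2). Let $\sigma_0\asymp1$, and let $\sigma_l^2\gtrsim\W_2^2(\eta_n^{l-1},\eta_n^l)+\eps_l$ for $l\ge1$. Then, with $\eta_n^{-1}=0$,
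\[
 \Var\widehat I_l\lesssim\frac{\sigma_l^2+e_l}{N_l},\qquad
 \big|\E\widehat I_l-(\eta_n^l-\eta_n^{l-1})(\varphi)\big|\lesssim\sigma_le_l^{1/2}+e_l.
\]
\end{lemma}

\begin{proof}
Put $F(x,y)=\varphi(y)-\varphi(x)$. Lemma~\ref{lem:eot} gives $\pi_l(F^2)\lesssim\sigma_l^2$. Let $g,\widehat g$ be the square roots of the densities of $\pi_l,\widehat\pi_l$ with respect to their sum. The triangle inequality gives
\[
 \widehat\pi_l(F^2)^{1/2}=\|F\widehat g\|_2\le\|Fg\|_2+\|F\|_\infty e_l^{1/2},
\]
which bounds the variance. The bias equals $|\int F(\widehat g-g)(\widehat g+g)|$, which is at most $e_l^{1/2}(\|Fg\|_2+\|F\widehat g\|_2)$. For $l=0$ take $F=\varphi$.
\end{proof}

\begin{remark}\label{rem:chaos}
The lemma also holds for identically distributed evaluation particles that interact and satisfy the chaos hypothesis of \cite{zj}, namely $|\operatorname{Cov}(f(x^i),f(x^j))|\le C\eta_n^{l-1}(f^2)/N_l$ for $i\ne j$. Apply it to $f(x)=\int F(x,y)K_{\widehat v_l}^{\eps_l}(x,\dd y)$. Jensen's inequality and the same triangle inequality give $\eta_n^{l-1}(f^2)\lesssim\sigma_l^2+e_l$.
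\end{remark}

\subsection{Multilevel complexity}\label{sec:complexity}

Let $\alpha\ge\omega/2$ be an exponent with $|\eta_n^l(\varphi)-\eta_n(\varphi)|\lesssim h_l^\alpha$. By Theorem~\ref{thm:filter}, $\alpha=\omega/2$ is always admissible. By \eqref{eq:gamma}, $\alpha=1$ is admissible for Euler--Maruyama under (W).

\begin{theorem}[Multilevel complexity]\label{thm:main}
Assume (A1)--(A4). Put $\bar\omega=\min\{\omega,\kappa\}$ and $\sigma_l^2=h_l^{\bar\omega}$. For $\delta\in(0,1/2)$ choose $L$ with $h_L^\alpha\asymp\delta$. Suppose that
\begin{equation}\label{eq:learn}
 \sum_{l=0}^L\big(\sigma_le_l^{1/2}+e_l\big)\lesssim\delta,
\end{equation}
and, if $\gamma>\alpha$, that $e_l\lesssim\sigma_l^2$. Then, for suitable $N_l$, the ML-EOTF satisfies $\E|\widehat\eta_n(\varphi)-\eta_n(\varphi)|^2\lesssim\delta^2$ at a cost per observation of
\[
 \begin{cases}
 \cO(\delta^{-2}),&\bar\omega>\gamma,\\
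 \cO(\delta^{-2}|\log\delta|^2),&\bar\omega=\gamma,\\
 \cO(\delta^{-2-(\gamma-\bar\omega)/\alpha}),&\bar\omega<\gamma.
 \end{cases}
\]
Under (E) and (U), with $\alpha=\omega/2$, the constants are independent of $n$ whenever those in the conditions on $e_l$ are. In particular, for Euler--Maruyama under (E), with any $\kappa>1$:
\begin{enumerate}
\item[(a)] Under (W) the cost is $\cO(\delta^{-2})$. This remains true if (A4) is replaced by finiteness of all moments of $\mu_0$, on taking $\sigma_l^2=h_l(1+l)^{-4}$.
\item[(b)] Under (S) and (U) one has $\omega=2$. The MSE is $\cO(\delta^2)$ uniformly in $n$, and the total cost is $\cO(n\delta^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:filter} and the triangle inequality, Lemma~\ref{lem:learn} applies with these $\sigma_l$. By \eqref{eq:learn} and the choice of $L$, the total bias is $\cO(\delta)$. Set
\[
 S=\sum_{l=0}^L\sigma_lh_l^{-\gamma/2},\qquad
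 N_l=\big\lceil\delta^{-2}S\sigma_lh_l^{\gamma/2}+\delta^{-1}\one_{\{\gamma\le\alpha\}}\big\rceil.
\]
Then $\sum_l\sigma_l^2/N_l\le\delta^2$. If $\gamma\le\alpha$, then $\sum_le_l/N_l\le\delta\sum_le_l\lesssim\delta^2$. If $\gamma>\alpha$, the same bound follows from $e_l\lesssim\sigma_l^2$. So the variance is $\cO(\delta^2)$.

The cost is at most a constant times
\[
 \delta^{-2}S^2+h_L^{-\gamma}+\delta^{-1}h_L^{-\gamma}\one_{\{\gamma\le\alpha\}}.
\]
The last term is $\cO(\delta^{-2})$. The second is $\cO(\delta^{-2}S^2)$ because $\sigma_L\gtrsim\delta$. Summing the geometric series $S$ gives the three cases. Under (E) and (U), Theorem~\ref{thm:filter}(ii) makes all of these estimates uniform in $n$.

For Euler--Maruyama, $\alpha=\gamma=1$, and Proposition~\ref{prop:euler} gives $\bar\omega>1$. Without (A4), use Theorem~\ref{thm:filter}(iii), for which $S\le\sum_l(1+l)^{-2}<\infty$.
\end{proof}

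\begin{remark}[The learning condition]
The condition $\sum_le_l^{1/2}\lesssim\delta$ of \cite{zj} already implies both of ours. Their further condition $e_l^{1/4}\lesssim h_l^\beta+\eps_l$ and their fourth-moment bound on the learned plans are not needed.

To illustrate the difference for Euler--Maruyama, suppose that $T_l$ training paths give $e_l\asymp1/T_l$; we do not prove this rate. The conditions of \cite{zj} then force $T_L\gtrsim\delta^{-4}$, at cost $\delta^{-5}$. For $\bar\omega>1$, condition \eqref{eq:learn} holds with $T_l=\delta^{-2}h_l^{(1+\bar\omega)/2}+\delta^{-1}(h_l/h_L)^{1/2}$, at cost $\cO(\delta^{-2})$.
\end{remark}

\begin{remark}[Sharpness]
Take the diffusion of Remark~\ref{rem:counter} with $G_1=1$, $\mu_0=\delta_0$ and $\varphi=\sin$. Since $s_{l-1}^2-s_l^2\asymp h_l$ for large $l$, the standard deviations of $\varphi$ at the two levels differ by order $h_l$. Every coupling therefore has level variance at least $ch_l^2$. Moreover, level $0$ alone needs of order $\delta^{-2}$ samples.
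\end{remark}

We now remove the hypothesis on learning. The next proposition is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:rot}
Under (A1), (E) and (S), the Euler schemes coupled by \eqref{eq:rot} and started from $x$ satisfy $\E|x_p^f-x_p^c|^2\le C_p\jb x^4h_l^{4/3}$ at each integer time $p$.
\end{proposition}

\begin{theorem}\label{thm:uncond}
Assume (A1), (A2), (E), (S), and that $\mu_0$ has all moments. Run the algorithm of Section~\ref{sec:alg2} with $\kappa\ge1$, $h_L\asymp\delta$ and $N_l=\lceil\delta^{-2}h_l^{7/6}\rceil$. Then
\[
 \E|\widehat\eta_n(\varphi)-\eta_n(\varphi)|^2\le C_n\delta^2,
\]
where the expectation is over all the randomness. The algorithm uses $\cO(n\delta^{-2})$ particle-steps and transport draws.
\end{theorem}

\begin{proof}
Fix $l\ge1$ and write $h=h_l$, $N=N_l$. Let $\Q_p$ be the law at time $p$ of a triple that is never transported. Let $\check\eta_p$ be its law after reweighting by $\prod_{q\le p}G_q(x_q^c)$, and let $\check\eta_p^N$ be the empirical measure of the triples. We claim that for every $F\in L^2(\Q_p)$,
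\begin{equation}\label{eq:particle}
 \E\check\eta_p^N(F^2)\le\bG^p\Q_p(F^2),\qquad
 \E|(\check\eta_p^N-\check\eta_p)(F)|^2\le C_p\Q_p(F^2)/N.
\end{equation}

This is clear for $p=0$. Let $\rho^N$ be the empirical measure after the next move, whose kernel we call $\check M$. The move and the transport each consist of conditionally independent draws. Their average conditional laws are $\check\eta^N_{p-1}\check M$ and $\Psi_p(\rho^N)\le\bG\rho^N$, the latter by the marginal constraint on the plan. This proves the first bound. It also shows that each of the two stages adds a variance of at most $\bG^p\Q_p(F^2)/N$.

The induction hypothesis for $\check MF$ now bounds $\rho^N(F)-\check\eta_{p-1}\check M(F)$ as required. Finally, $\Psi_p(\rho^N)(F)-\check\eta_p(F)=\rho^N(\widetilde F)/\rho^N(G_p)$, where $\widetilde F=G_p(x^c)\{F-\check\eta_p(F)\}$ is centred under $\check\eta_{p-1}\check M$. Since $\rho^N(G_p)\ge1$, this proves \eqref{eq:particle}.

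We have $\bG^{-n}\le r\le\bG^n$, and Proposition~\ref{prop:rot} gives $\Q_n(|r-1|^2+|x^f-x^c|^2)\lesssim h^{4/3}$. Let $A^N,B^N,D^N$ be the $\check\eta_n^N$-means of $r\varphi(x^f)-\varphi(x^c)$, $r-1$ and $\varphi(x^c)$. Let $A,B,D$ be their $\check\eta_n$-means. Given the triples, $\widehat I_l$ has mean
\[
 (\widehat\nu-\widehat\mu)(\varphi)=\frac{A^N-B^ND^N}{1+B^N},
 \qquad\text{while}\qquad
 (\eta_n^l-\eta_n^{l-1})(\varphi)=\frac{A-BD}{1+B}.
\]
These differ by at most $C(|A^N-A|+|B^N-B|+|B|\,|D^N-D|)$. By \eqref{eq:particle}, this has mean square $\cO(h^{4/3}/N)$.

By Lemma~\ref{lem:eot}, which allows atomic marginals, the conditional variance of $\widehat I_l$ is at most $C(h/N)\{\W_2^2(\widehat\mu,\widehat\nu)+\eps_l\}$. Couple $\widehat\mu$ and $\widehat\nu$ by putting as much mass as possible on the pairs $(x_i^c,x_i^f)$. The Cauchy--Schwarz inequality gives
\[
 \W_2^2(\widehat\mu,\widehat\nu)\le\check\eta_n^N(|x^f-x^c|^2)
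 +C\,\check\eta_n^N(|r-1|^2)^{1/2}\,\check\eta_n^N(|x^c|^4+|x^f|^4)^{1/2},
\]
whose expectation is $\cO(h^{2/3})$.

Thus $\widehat I_l$ has MSE $\cO(h_l^{4/3}/N_l)$. At level $0$ the same bound follows directly from \eqref{eq:particle}. By Minkowski's inequality and \eqref{eq:gamma}, the root MSE of $\widehat\eta_n(\varphi)$ is $\lesssim h_L+\delta\sum_lh_l^{1/12}\lesssim\delta$. The cost is $n\sum_lN_l/h_l\lesssim n(\delta^{-2}\sum_lh_l^{1/6}+h_L^{-1})\lesssim n\delta^{-2}$.
\end{proof}

\begin{remark}
Particle-steps do not include the work of solving the EOT problems, here or in \cite{zj}. The proof of Theorem~\ref{thm:uncond} still applies if the sequential plans are replaced by product plans and $\widehat I_l$ by its conditional mean. The whole arithmetic cost is then $\cO(n\delta^{-2})$.
\end{remark}

\section{Conclusion}

The variance of a terminal EOT coupling is governed by the Wasserstein error of the scheme. For elliptic diffusions this puts the Euler--Maruyama ML-EOTF in the class $\cO(\delta^{-2})$, uniformly in time when the signal is smooth and dissipative. Two questions remain open. We have not verified \eqref{eq:learn} for Gaussian-mixture potentials fitted by gradient descent. And Theorem~\ref{thm:uncond}, which avoids that condition, holds only at a fixed time, because the ratio weights accumulate.

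\appendix
\section{Deferred proofs}\label{app}

Write $h=h_l$. In each proof we may take $h$ small, since the remaining finitely many levels are covered by moment bounds.

\subsection*{Proof of Theorem~\ref{thm:filter}(ii)}

Jensen's inequality and (U) give $M^l(V^t)\le CV^{\vartheta t}$ for $0\le t\le2$. Hence $\eta_p^l(V^2)\le C\eta_{p-1}^l(V^2)^\vartheta$, and
\begin{equation}\label{eq:moments}
 \sup_{p\ge0}\ \sup_{l\le\infty}\eta_p^l(V^2)<\infty.
\end{equation}
In particular, $\eta_p^l(V\one_{B_R^c})\to0$ uniformly as $R\to\infty$. By \eqref{eq:elliptic}, for $p\ge1$ the densities of $\eta_p$ and $\eta_{p-1}^lM$ are at most $C$, and at least some $c_R>0$ on $B_R$.

Put $\|g\|_V=\sup|g|/V$ and, for locally Lipschitz $g$, $\|g\|_{V,1}=\|g\|_V+\|\nabla g\|_V$. Define
\[
 Q_pg=\frac{M(G_pg)}{\eta_{p-1}M(G_p)},\qquad Q_{p,q}=Q_{p+1}\cdots Q_q.
\]
Then $\eta_{p-1}Q_p=\eta_p$ and $\bG^{-1}M\le Q_p\le\bG M$. By \eqref{eq:elliptic},
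\begin{equation}\label{eq:smoothing}
 \|Q_pg\|_{V,1}\le C\|g\|_V.
\end{equation}

\paragraph{Step 1: forgetting.}
Estimates of this kind are known \cite{douc,whiteley}; we prove the version we need. Since $1/\vartheta\le2$, we have $M(V^{1/\vartheta})\le CV$. So $\bG M(V\one_{B_R^c})\le V/2$ for large $R$. Also $M(|g|\one_{B_R})\le C_R\,\eta_p(|g|)$. Thus, for some constant $A$,
\begin{equation}\label{eq:ly}
 \|Q_pg\|_V\le\tfrac12\|g\|_V+A\,\eta_p(|g|).
\end{equation}
As $\eta_p(Q_{p,q}1)=1$, iteration gives $\|Q_{p,q}1\|_V\le1+2A$.

Now choose $R$ so that $\eta_p(V\one_{B_R^c})\le1/(16A)$ and $\eta_p(B_R)\ge1/2$ for all $p$. There is $\lambda\in(0,1)$ such that $Q_p(x,\cdot)\ge2\lambda\,\eta_p(\cdot\cap B_R)$ for all $x\in B_R$ and $p\ge1$. If $\eta_p(g)=0$, it follows that on $B_R$
\[
 Q_pg^\pm\ge\lambda\{\eta_p(|g|)-\|g\|_V/(8A)\}.
\]
Integrating $|Q_pg|=Q_p|g|-2\min\{Q_pg^+,Q_pg^-\}$ against $\eta_{p-1}$ gives
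\[
 \eta_{p-1}(|Q_pg|)\le(1-\lambda)\eta_p(|g|)+\lambda\|g\|_V/(8A).
\]
Together with \eqref{eq:ly}, this shows that the norms $\eta_p(|g|)+\lambda\|g\|_V/(2A)$ of centred functions contract by the factor $\varrho=\max\{1-\lambda/2,3/4\}$ at each step. Therefore
\begin{equation}\label{eq:forget}
 \|Q_{p,q}g\|_V\le C\varrho^{q-p}\|g\|_V\qquad\text{whenever }\eta_q(g)=0.
\end{equation}

\paragraph{Step 2: uniform weak error.}
We show that
\begin{equation}\label{eq:weak}
 |(\eta_q^l-\eta_q)(g)|\le Ch^{\omega/2}\|g\|_{V,1}\qquad\text{for all }q.
\end{equation}
By convexity of $V$, $|g(y)-g(y')|\le\|g\|_{V,1}|y-y'|\{V(y)+V(y')\}$. Hence (A3), (U) and Cauchy--Schwarz give
\begin{equation}\label{eq:local}
 |(M^l-M)g|\le Ch^{\omega/2}\|g\|_{V,1}\jb\cdot^2V^\vartheta\le Ch^{\omega/2}\|g\|_{V,1}V.
\end{equation}

We may assume $\eta_q(g)=0$ and $\|g\|_{V,1}\le1$. Put $g_p=Q_{p,q}g$ and $H_p=Q_{p,q}1$. By Step~1 and \eqref{eq:smoothing}, $\|g_p\|_{V,1}\le C\varrho^{q-p}$ and $\|H_p\|_{V,1}\le C$. The ratios $r_p=\eta_p^l(g_p)/\eta_p^l(H_p)$ satisfy $r_0=0$, $r_q=\eta_q^l(g)$ and
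\[
 r_p=\frac{\eta_{p-1}^lM^l(G_pg_p)}{\eta_{p-1}^lM^l(G_pH_p)},\qquad
 r_{p-1}=\frac{\eta_{p-1}^lM(G_pg_p)}{\eta_{p-1}^lM(G_pH_p)}.
\]
Since $\eta_p(H_p)=1$ and $H_p\le CV$, we have $\eta_p(H_p\one_{B_R})\ge1/2$ for a fixed large $R$. By the density bounds, the second denominator is at least some $c>0$. By \eqref{eq:local} and \eqref{eq:moments}, the denominators differ by $\cO(h^{\omega/2})$ and the numerators by $\cO(\varrho^{q-p}h^{\omega/2})$. The numerators themselves are $\cO(\varrho^{q-p})$. Thus $|r_p-r_{p-1}|\le C\varrho^{q-p}h^{\omega/2}$, and summing over $p$ proves \eqref{eq:weak}.

\paragraph{Step 3: a Harnack inequality.}
We show that there is an integer $k$ such that, for every $R$,
\begin{equation}\label{eq:harnack}
 (P_kf(x))^2\le C_RV(x)\,P_{k+1}(f^2)(y),\qquad x\in\R^d,\ y\in B_R.
\end{equation}
This has the form of Wang's inequality \cite{wang}, but needs no curvature bound.

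Let $p_j$ be the density of $P_j$. By \eqref{eq:elliptic}, $p_j\le C$ for $j\ge1$, and $p_1(z',z)\ge ce^{-C_1|z|^2-C_1|z'|^2}$ for some $C_1$. Integrating in $z'$ against $P_j(y,\cdot)$ gives $p_{j+1}(y,z)\ge c_{R,j}e^{-C_1|z|^2}$, with the same $C_1$ for all $j$ and $R$. By the Markov property, for $1\le j\le k$,
\[
 \E_x\big[f(X_k)^2e^{-C_1|X_j|^2}\big]
 =\int p_j(x,z)e^{-C_1|z|^2}P_{k-j}(f^2)(z)\,\dd z
 \le C_{R,k}P_{k+1}(f^2)(y).
\]
Put $T=C_1k^{-1}\sum_{j=1}^k|X_j|^2$. By convexity, $e^{-T}\le k^{-1}\sum_je^{-C_1|X_j|^2}$, so $\E_x[f(X_k)^2e^{-T}]$ obeys the same bound.

Choose $k$ with $C_1/k\le c_\star(1-\vartheta)$. Then $e^T\le\prod_{j=1}^kV(X_j)^{1-\vartheta}$. Conditioning backwards with $MV\le CV^\vartheta$ gives $\E_xe^T\le C^kV(x)$. The Cauchy--Schwarz inequality now proves \eqref{eq:harnack}.

\paragraph{Step 4: conclusion.}
Part (i) covers $n\le k+1$. Otherwise let $q=n-k-1$. Let $\Gamma^l,\Gamma$ be the unnormalized operators from time $q$ to time $n$, and put $Z^l=\Gamma^l1$ and $Z=\Gamma1$. Both take values in $[1,\bG^{k+1}]$. Let $\eta^{l,x},\eta^x$ be the time-$n$ filters restarted from $\delta_x$ at time $q$. Then
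\begin{equation}\label{eq:mixture}
 \eta_n^l=\frac{\int\eta^{l,x}Z^l(x)\,\eta_q^l(\dd x)}{\eta_q^l(Z^l)}.
 \qquad\text{Define}\qquad
 \bar\eta=\frac{\int\eta^{x}Z^l(x)\,\eta_q^l(\dd x)}{\eta_q^l(Z^l)}.
\end{equation}
Since $\CP(\delta_x)=0$, part (i) gives $\W_2^2(\eta^{l,x},\eta^x)\le C\jb x^4h^\omega$. By convexity and \eqref{eq:moments}, $\W_2^2(\eta_n^l,\bar\eta)\le Ch^\omega$.

Next, $\bar\eta(f)=\eta_q^l(Z^lZ^{-1}\Gamma f)/\eta_q^l(Z^l)$ and $\eta_n(f)=\eta_q(\Gamma f)/\eta_q(Z)$. Replace $Z^l$ by $Z$ using \eqref{eq:gamma}, and then $\eta_q^l$ by $\eta_q$ using \eqref{eq:weak}. With \eqref{eq:smoothing} and \eqref{eq:harnack}, this gives, for every $y\in B_R$,
\[
 |(\bar\eta-\eta_n)(f)|^2\le Ch^\omega\|\Gamma f\|_{V,1}^2
 \le Ch^\omega\big\|P_k|f|\big\|_V^2
 \le C_Rh^\omega P_{k+1}(f^2)(y).
\]
The left side is unchanged if $f$ is replaced by $f-P_{k+1}f(y)$. By \eqref{eq:semigroup}, it is therefore at most $C_Rh^\omega P_{k+1}(|\nabla f|^2)(y)$.

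Fix $R$ with $\eta_q(B_R)\ge1/2$ for all $q$, and integrate over $y\in B_R$ against $\eta_q$. As $\eta_qP_{k+1}\le\bG^{k+1}\eta_n$, we obtain
\[
 |(\bar\eta-\eta_n)(f)|^2\le Ch^\omega\,\eta_n(|\nabla f|^2).
\]
By \eqref{eq:peyre}, $\W_2^2(\bar\eta,\eta_n)\le Ch^\omega$, with $C$ independent of $n$. \qed

\subsection*{Proof of Theorem~\ref{thm:filter}(iii)}

Constants may depend on $n$. Use \eqref{eq:mixture} with $q=0$. As before, $\W_2^2(\eta_n^l,\bar\eta)\le Ch^\omega$, and we may take $\omega>1$ by Proposition~\ref{prop:euler}(i). Let $\mathsf K(x,\cdot)=\eta^x$. Then $\eta_n=(g\mu_0)\mathsf K$ and $\bar\eta=(g^l\mu_0)\mathsf K$, where $g,g^l\ge c$ and, by \eqref{eq:gamma}, $|g-g^l|\le C\jb\cdot^sh$.

Let $R^2=\theta\log(1/h)$ with $\theta>0$ small. Outside $B_R$, keep the common part $(g\wedge g^l)\mu_0$ of the two mixing measures. In each of them, redistribute the rest of the outside mass according to $\mu_0(\cdot\mid B_R)$. Since $\eta^x(|\cdot|^2)\le C\jb x^2$, this changes each mixture in $\W_2^2$ by at most
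\[
 Ch\,\mu_0(\jb\cdot^{s+2}\one_{B_R^c})\le ChR^{-8}.
\]
The two parts carried by $B_R$ now have equal mass. Their normalizations $\zeta,\zeta^l$ satisfy $\chi^2(\zeta^l\mathsf K\Vert\zeta\mathsf K)\le\chi^2(\zeta^l\Vert\zeta)\le Ch^2$.

For $x\in B_R$ we have $p_1(x,\cdot)\ge ce^{-CR^2}$ on $B_1$. If $\bar f$ is the average of $f$ over $B_1$, then
\[
 M\big((f-\bar f)^2\big)(x)\le Ce^{CR^2}\Var_{M(x,\cdot)}f\le Ce^{CR^2}M(|\nabla f|^2)(x).
\]
Thus $\CP(\zeta M)\le Ce^{CR^2}$. The same bound holds for $\zeta P_n$ by \eqref{eq:semigroup}, and for $\zeta\mathsf K$, which is within constant factors of $\zeta P_n$. For small $\theta$, \eqref{eq:peyre} gives $\W_2^2(\zeta^l\mathsf K,\zeta\mathsf K)\le Ch^{3/2}$. Altogether $\W_2^2(\eta_n^l,\eta_n)\lesssim h^\omega+hR^{-8}+h^{3/2}$, and $R^2\asymp l$. \qed

\subsection*{Proof of Proposition~\ref{prop:euler}(i)}

Fix $x$ and move the origin to $\mathfrak m(x)$. Put $\mu=M(x,\cdot)$, $\nu=M^l(x,\cdot)$ and $w=\W_2(\mu,\nu)$. The synchronous coupling $(X,Y)$ of $\mu$ and $\nu$ satisfies $\|X-Y\|_4\le C\jb xh^{1/2}$. In particular, $w\le C\jb xh^{1/2}$.

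By Brenier's theorem there is $\psi$ such that $\psi+|\cdot|^2/2$ is convex and $\mathrm{id}+\nabla\psi$ is the optimal map from $\mu$ to $\nu$. Normalize it by $\mu(\psi)=0$. Then $\mu(\psi^2)\le C\mu(|\nabla\psi|^2)=Cw^2$, by \eqref{eq:semigroup} and approximation. With $\psi^*(y)=\inf_z\{\psi(z)+|y-z|^2/2\}$, duality gives $w^2/2=\E[\psi^*(Y)-\psi(X)]$.

Let $\chi:\R^d\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $B_R$ and to $0$ outside $B_{R+1}$. The difference $\psi^*(Y)-\psi(X)$ is bounded above both by $|X-Y|^2/2$ and by $\psi(Y)-\psi(X)$. Hence it is at most
\[
 \tfrac12\{1-\chi(Y)\}|X-Y|^2+\{(\chi\psi)(Y)-(\chi\psi)(X)\}+\{\chi(X)-\chi(Y)\}\psi(X).
\]
Put $\mathcal E=\{|X|\vee|Y|>R\}$ and $t^2=\E[|X-Y|^2\one_{\mathcal E}]$. Taking expectations gives $w^2/2\le t^2/2+\Lip(\chi\psi)\W_1(\mu,\nu)+Ctw$. Therefore
\begin{equation}\label{eq:split}
 w^2\le C\jb x^2h\,\mathbb P(\mathcal E)^{1/2}+C\jb x^sh\Lip(\chi\psi).
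\end{equation}

By \eqref{eq:elliptic}, $\int_{B_{R+2}}|\psi|\,\dd z\le Ce^{CR^2}w$. Take $R^2=\theta\log(1/h)$ with $\theta$ so small that this is at most $C\jb xh^{1/4}$. A convex function $u$ satisfies
\[
 |u|+r|\nabla u|\le Cr^{-d}\int_{B(z,r)}|u|\qquad\text{a.e.\ on }B(z,r/2);
\]
see \cite[Section~6.3]{evans}. Apply this to $u=\psi+|\cdot-z|^2/2$, with $z\in B_{R+1}$ and $r=h^{1/(4d+8)}$. It gives $\Lip(\chi\psi)\le C\jb xr$.

Also $\mathbb P(\mathcal E)\le\mathbb P(|X|>R/2)+\mathbb P(|X-Y|>R/2)\le Ch^{c}+C\jb x^4h^2$. So \eqref{eq:split} yields $w^2\le C\jb x^{s'}h^{1+\theta'}$ for some $s'\ge4$ and $\theta'>0$. A weighted geometric mean with $w^2\le C\jb x^2h$ gives (A3) with $\omega=1+2\theta'/(s'-2)$. \qed

\subsection*{Proof of Proposition~\ref{prop:euler}(ii)}

Let $\bar X$ be the continuous Euler scheme started from $x$, and put $\nu_t=\operatorname{Law}(\bar X_t)P_{1-t}$. This curve joins $M(x,\cdot)$ to $M^l(x,\cdot)$. Fix $f\in C_c^\infty$, put $u_t=P_{1-t}f$, and let $\underline t<t$ be the last grid point. By It\^o's formula,
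\[
 \tfrac{\dd}{\dd t}\nu_t(f)=\E\big[\{a(\bar X_{\underline t})-a(\bar X_t)\}\cdot\nabla u_t(\bar X_t)
 +\tfrac12\{\Sigma(\bar X_{\underline t})-\Sigma(\bar X_t)\}:\nabla^2u_t(\bar X_t)\big].
\]
Under (A1) and (S), the Malliavin derivatives of $\bar X_t$ of each order $\ge1$ have moments bounded uniformly in $x,l,t$. Let $g$ be an entry of $a$ or $\Sigma$. Taylor's formula gives
\[
 g(\bar X_t)-g(\bar X_{\underline t})=\nabla g(\bar X_{\underline t})\cdot b(\bar X_{\underline t})(W_t-W_{\underline t})+\cO(\jb x^2h)
\]
in every Malliavin--Sobolev norm. By Gaussian integration by parts, the product of the first term with a smooth $U(\bar X_t)$ has mean $(t-\underline t)\E[(\Sigma\nabla g)(\bar X_{\underline t})\cdot\nabla U(\bar X_t)]$. Hence
\begin{equation}\label{eq:duhamel}
 \tfrac{\dd}{\dd t}\nu_t(f)=\sum_{1\le|\mathbf i|\le3}\E[\partial^{\mathbf i}u_t(\bar X_t)\,F_{\mathbf i}],
\end{equation}
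where each $F_{\mathbf i}$ is $\cO(\jb x^2h)$ in every such norm.

We use Malliavin integration by parts \cite[Proposition~2.1.4]{nualart}: $\E[\partial^{\mathbf j}U(Y)F]=\E[U(Y)H]$, where $\|H\|_2$ is at most a constant times a Sobolev norm of $F$. The constant depends only on Sobolev norms of $DY$ and on moments of the inverse Malliavin matrix of $Y$.

\emph{Case $t\le1/2$.} By the chain rule, $\partial^{\mathbf i}u_t(z)$ is a sum of terms $\E[\partial^{\mathbf j}f(X^z_{1-t})J]$, with $|\mathbf j|\ge1$ and $J$ a product of derivatives of the flow. By (E), $X_{1-t}^z$ is nondegenerate uniformly in $z$ and $t$. Integrating by parts down to $\nabla f$ gives $|\partial^{\mathbf i}u_t|^2\le CP_{1-t}|\nabla f|^2$.

\emph{Case $t\ge1/2$.} Integrate \eqref{eq:duhamel} by parts in $\bar X_t$ down to $\nabla u_t$, and use $|\nabla u_t|^2\le CP_{1-t}|\nabla f|^2$.

In both cases $|\frac{\dd}{\dd t}\nu_t(f)|\le C\jb x^2h\,\nu_t(|\nabla f|^2)^{1/2}$, and \eqref{eq:speed} gives the claim.

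It remains to bound the inverse Malliavin matrix of $\bar X_t$ for $t\ge1/2$. Let $t_0<\dots<t_J=\underline t$ be the grid points and $t_{J+1}=t$. Let $\Delta_j$ and $\xi_j$ be the time and Brownian increments of step $j$, and put $D_j=I+\nabla a(\bar X_{t_j})\Delta_j+\sum_i\nabla b_i(\bar X_{t_j})\xi_j^i$. The matrix is
\[
 \mathcal M=\sum_{j=0}^J\Delta_j\Pi_j\Sigma(\bar X_{t_j})\Pi_j^\top,\qquad \Pi_j=D_J\cdots D_{j+1}.
\]
Let $\mathcal E_j=\{|\xi_j|\le c\}$, with $c$ such that $\|D_j-I\|\le1/2$ on $\mathcal E_j$. We split into three events.
\begin{itemize}
\item On $\mathcal E_J^c$, which has probability at most $Ce^{-c/\Delta_J}$, we have $\mathcal M\ge c\Delta_JI$.
\item On $\mathcal E_J\setminus\bigcap_j\mathcal E_j$, which has probability at most $Ch^{-1}e^{-c/h}$, the term $j=J-1$ gives $\mathcal M\ge chI$.
\item On $\bigcap_j\mathcal E_j$, Jensen's inequality gives $\|\mathcal M^{-1}\|^q\le C_q\sum_j\Delta_j\|\Pi_j^{-1}\|^{2q}$ for $q\ge1$.
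\end{itemize}
The first two events contribute a bounded amount to $\E\|\mathcal M^{-1}\|^q$. On the third, $\Pi_j^{-1}$ is a product of factors $I+U_i$, where $U_i=(D_i^{-1}-I)\one_{\mathcal E_i}$. These satisfy $\|U_i\|\le1$. Given the past, their mean and second moment are $\cO(h)$, by the symmetry of $\xi_i$. Each factor thus increases the $2q$-th moment by a factor of at most $1+C_qh$. There are at most $1/h$ factors, so $\E\|\mathcal M^{-1}\|^q\le C_q$. \qed

\subsection*{Proof of Proposition~\ref{prop:rot}}

First consider one block with both schemes started from $y$. Let $\mathcal R$ be the fine endpoint minus the coarse endpoint. Below, $\cO(\cdot)$ bounds on random variables hold in every $L^q$.

An Euler scheme run for time $\tau$ with Brownian increments $\xi_j$ ends at
\[
 y+a(y)\tau+b(y)\sum_j\xi_j+\sum_{i<j}\Lambda(\xi_i)\xi_j+\cO(\jb y^2\tau^{3/2}),
\]
and its mean is $y+a(y)\tau+\cO(\jb y^2\tau^2)$. Both facts follow from Taylor expansion of $a,b$ at $y$ and Burkholder's inequality. They involve one scheme at a time, so they hold under our coupling. With $\zeta_j=u_j+w_j$ and $\zeta_j'=u_j+w_j'$, we get $|\E\mathcal R|\le C\jb y^2\tau^2$ and
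\begin{equation}\label{eq:R}
 \mathcal R=\Big\{\sum_j\Lambda(u_j)w_j-b(y)\sum_j(w_j'-w_j)\Big\}
 +\sum_{i<j}\big\{\Lambda(\zeta_i)\zeta_j-\Lambda(\zeta_i')\zeta_j'\big\}+\cO(\jb y^2\tau^{3/2}).
\end{equation}

The Hilbert--Schmidt norm satisfies $\|\Omega\|^2\le4m^{-1}\sum_j\|A_j\|^2=\cO(h)$. As $w$ is independent of $\Omega$, we have $|\Omega w|=\cO(h)$. Since $e^{t\Omega}$ is orthogonal,
\[
 |w'-w|\le|\Omega w|=\cO(h),\qquad |w'-w-\Omega w|\le\tfrac12\|\Omega\|\,|\Omega w|=\cO(h^{3/2}).
\]
Because $\sum_jA_j=0$, we have $\sum_j(\Omega w)_j=\sum_jA_jw_j$. Hence the first bracket in \eqref{eq:R} equals
\[
 \Lambda(\bar u)\sum_jw_j+\cO(m^{1/2}h^{3/2})=\cO(h).
\]

The second sum in \eqref{eq:R} equals
\[
 \sum_j\Lambda\Big(\sum_{i<j}\zeta_i\Big)(w_j-w_j')+\sum_i\Lambda(w_i-w_i')\sum_{j>i}\zeta_j'.
\]
The maxima of the partial sums of $\zeta$ and of $\zeta'$ are $\cO(\tau^{1/2})$, and $\sum_j|w_j-w_j'|=\cO(m^{1/2}h)$. So this sum is $\cO(\tau h^{1/2})$. Since $h\asymp\tau^{3/2}$, we conclude that $\E|\mathcal R|^2\le C\jb y^4\tau^3$.

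Now let the fine scheme start the block from $y+E$. The difference at the end of the block is $E'=E+Z+\mathcal R$, where Lipschitz stability of the fine scheme gives $|\E Z|\le C\tau|E|$ and $\E|Z|^2\le C\tau|E|^2$. As in Milstein's mean-square convergence theorem \cite{milstein}, conditionally on the past,
\[
 \E|E'|^2\le(1+C\tau)|E|^2+C\big(\tau^{-1}|\E\mathcal R|^2+\E|\mathcal R|^2\big)
 \le(1+C\tau)|E|^2+C\jb y^4\tau^3.
\]
There are $p/\tau$ blocks, and $\E\jb y^4\le C_p\jb x^4$ in each of them. Iteration gives the bound $C_p\jb x^4\tau^2$, and $\tau^2\asymp h^{4/3}$. \qed

\end{document}
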